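# Hopfield model with at most $d$ connections per spin: the exact maximum number of fixed points for large $d$

Claude

*Autonomous unpublished manuscript*

We study Hopfield networks of $n$ spins whose symmetric connection matrix has zero diagonal and at most $d$ nonzero elements in each row. These elements are arbitrary real numbers. For all sufficiently large $d$ we prove that such a network has at most $\binom{d+1}{\lfloor (d+1)/2\rfloor}^{n/(d+1)}$ strictly stable fixed points. Without thresholds the bound is $\big[2\binom{d}{\lfloor (d-1)/2\rfloor}\big]^{n/(d+1)}$. Both bounds are attained whenever $d+1$ divides $n$, and only by networks that split into fully connected groups of $d+1$ spins.

## 1. Introduction

Let $\mathbf A=(a_{ij})$ be a real symmetric $n\times n$ matrix with zero diagonal, and let $\mathbf b\in\mathbb R^n$ be a vector of thresholds. The strictly stable fixed points of the corresponding Hopfield network are the strict local maxima of

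$$F(\mathbf s)=(\mathbf{As},\mathbf s)+2(\mathbf b,\mathbf s),\qquad \mathbf s\in\{-1,+1\}^n .$$

Following Litinskii [1], we call them *max-configurations*.

The paper [1] describes all max-configurations of a chain without thresholds. Every inner minimum of the sequence $|a_{i,i+1}|$ doubles their number. So a chain has at most $2^{n/2}$ of them, and the best chain consists of strongly bound pairs with weak links in between. The paper ends by asking what happens when further quasi-diagonals are added, with arbitrary matrices as the final goal.

We consider the counting side of this question. How many max-configurations can a network have if every spin has at most $d$ connections, placed anywhere? Does the best network still fall apart into small groups?

Two earlier results are closest to ours. Spink [2] proved Holzman's conjecture that a network of $m$ spins has at most $\binom m{\lfloor m/2\rfloor}$ max-configurations. Hastings [3] studied bounded degree. He observed that disjoint fully connected groups give $2^{n(1-(\log_2 d)/(2d)-O(1/d))}$ maxima. He also proved an upper bound $2^{n(1-c\log_2(\lambda d)/d)}$, with constants $\lambda>0$ and $0<c<1/2$, which needs only bounded average degree. Bounds for general signed Boolean networks are in [4].

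We show that for large maximum degree the disjoint groups are exactly optimal, with no error term, and that every other graph of connections is worse. In Section 2 we state the theorem and give the extremal matrices. In Section 3 we reduce it to a bound for networks with no fully connected group of $d+1$ spins. That bound is proved in the Appendix.

## 2. Number of maxima of the $F$-functional

**1) Setting of the problem.** The local field at spin $i$ is $h_i=\sum_j a_{ij}s_j+b_i$. A configuration is a max-configuration exactly when $h_is_i>0$ for all $i$. Let $M$ be the number of max-configurations.

The graph of the network joins $i$ and $j$ when $a_{ij}\ne0$. We assume that all its degrees are at most $d$, and put $D=d+1$. A set of $D$ pairwise joined spins is then a connected component, which we call a *full component*. Let

$$\beta_m=\binom m{\lfloor m/2\rfloor},\qquad \gamma_m=2\binom{m-1}{\lfloor m/2\rfloor-1}.$$

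Thus $\gamma_m=\beta_m$ for even $m$, and $\gamma_m=(1-1/m)\beta_m$ for odd $m$.

**2) Main theorem.**

**Theorem 1.** *There is $d_0$ such that the following holds for all $d\ge d_0$ and all $n$. Suppose that the degrees are at most $d$ and that exactly $k$ spins lie outside full components. Then*

$$M\le \beta_D^{\,n/D}\,e^{-k/D^2}. \tag{1}$$

*If $\mathbf b=0$, then*

$$M\le \gamma_D^{\,n/D}\,e^{-k/D^2}. \tag{2}$$

*When $D$ divides $n$, each bound is attained by a network with $k=0$.*

**3) Extremal matrices.** Take $n/D$ independent groups of $D$ spins. In each group use the following functional, with its constant term dropped.

- For even $D$, use $-(s_1+\dots+s_D)^2$.
- For odd $D$ with thresholds, use $-(s_1+\dots+s_D-1)^2$.
- For odd $D$ without thresholds, use $-(2s_1+s_2+\dots+s_D)^2$.

Every zero of the bracket is a strict local maximum. The numbers of zeros are $\beta_D=\gamma_D$, $\beta_D$ and $\gamma_D$, respectively. This proves the last assertion of the theorem.

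Some restriction on $d$ is needed in (2). For $d=2$, the chain of [1] can have $2^{n/2}>\gamma_3^{n/3}$ maxima. Even for $d=30$ we have $\beta_{30}^{1/30}>\gamma_{31}^{1/31}$.

## 3. Networks without full components

**Theorem 2.** *For all sufficiently large $d$, a network with degrees at most $d$, arbitrary thresholds and no full component satisfies*

$$M\le\beta_D^{\,n/D}e^{-3n/D^2}.$$

*Proof of Theorem 1.* The number $M$ is multiplicative over components. A full component has at most $\beta_D$ max-configurations by Spink's theorem. Applying Theorem 2 to the other $k$ spins gives (1).

Since $\beta_D/\gamma_D\le e^{2/D}$, for (2) it remains to bound a full component with $\mathbf b=0$ by $\gamma_D$. For even $D$ this is Spink's theorem again.

Let $D$ be odd, and suppose that there are more than $\gamma_D=(1-o(1))\beta_D$ max-configurations. By Lemma 2 of the Appendix, changing the signs of some spins makes all $a_{ij}$ with $i\ne j$ negative. The sets of positive spins of the max-configurations then form an antichain, by (A10). This antichain is closed under complementation, so its members of size at most $q=(D-1)/2$ intersect pairwise.

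The Erdős–Ko–Rado theorem [5, Theorem 1] states that an intersecting antichain of sets of size at most $q$, in a ground set of size $D\ge2q$, has at most $\binom{D-1}{q-1}$ members. Hence there are at most $\gamma_D$ max-configurations, a contradiction. ∎

The proof of Theorem 2 starts from a smallest counterexample. We show that almost all its spins lie in antiferromagnetic cliques of size slightly less than $D$. In one such clique, a max-configuration can usually be singled out along a random chain by testing only three spins. The outside neighbors of these three spins carry too little information to make up for the missing members of the clique.

Several tools are borrowed. Random chains are Lubell's [6]. Erasing spins and recovering them from the rest is the method of Paturi, Pudlák and Zane [7], and a related device is used in [3]. The degree-dependent weight follows the measure-and-conquer method [8]. Inequality (A4) is a spreadness condition as in [9], and the grouping into almost-cliques follows Reed [10]. Lemma 2 extends, in asymptotic form, Spink's stability theorem [2, Theorem 4], which requires the number of maxima to be within a factor of about $1-1/m$ of $\beta_m$.

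## 4. Conclusions

For large $d$, the largest number of fixed points is reached only when the spins form isolated, fully connected groups. In particular, for large odd $d$, Hastings's construction has exactly the largest number of local maxima among weighted MAX-2-SAT instances of maximum degree $d$ with the same number of variables.

The proof gives no useful value of $d_0$, and we do not know whether (1) holds for every $d$. A sum of $q$ quasi-diagonals has degrees at most $2q$, so Theorem 1 applies to it when $q$ is large. The exact maximum within that narrower class is not determined here.

## Appendix

Put $\varepsilon_{ij}=\operatorname{sign}a_{ij}$. Let $f_i=+1$ if $h_i\ge0$, and $f_i=-1$ otherwise. The function $f_i$ does not depend on $s_i$ and is nondecreasing in each $\varepsilon_{ij}s_j$. Spin $i$ is *stable* if $s_i=f_i$.

Write $\mathbf s^l$ for $\mathbf s$ with spin $l$ flipped. A spin $l\ne k$ is *critical* for $k$ at $\mathbf s$ if $k$ is stable at $\mathbf s$ but not at $\mathbf s^l$. This forces $\varepsilon_{kl}s_ks_l=1$. *Switching* a spin means substituting $-s_i$ for $s_i$. A *chain* on a set of spins turns them from $-1$ to $+1$ one at a time.

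The symbols $\mathbb P,\mathbb E$ refer to uniform configurations. Put $\alpha_m=2^{-m}\beta_m\sim\sqrt{2/(\pi m)}$, so that $\alpha_m/\alpha_{m+1}=1+O(1/m)$. For a set $K$ of spins let

$$W_K=\frac1{|K|}\sum_{i\in K}s_if_i .$$

The fraction of stable spins in $K$ is $(1+W_K)/2$.

### 1). Second moment

**Lemma 1.** *If $|K|=k$, then for any fixed values of the other spins, $\mathbb E W_K^2\le\alpha_{k-1}+1/k$.*

*Proof.* Let $\partial_jf$ be half the difference between the values of $f$ at $s_j=+1$ and $s_j=-1$. For $i\ne j$, averaging over $s_i,s_j$ gives

$$\mathbb E[s_if_is_jf_j]=\mathbb E[\partial_jf_i\,\partial_if_j]\le\mathbb E|\partial_jf_i| .$$

By monotonicity,

$$\sum_{j\in K}\mathbb E|\partial_jf_i|=\mathbb E\Big[f_i\sum_{j\in K}\varepsilon_{ij}s_j\Big]\le\mathbb E|s_1+\dots+s_k|=k\alpha_{k-1}.$$

Sum over $i$, add the $k$ diagonal terms, and divide by $k^2$. ∎

### 2). Almost extremal networks are antiferromagnetic

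**Lemma 2.** *Consider networks on $m\to\infty$ spins. Let $u\ne v$ be two spins and $B$ the set of the others. Suppose that, on a set $\Omega$ with $\mathbb P(\Omega)\ge(1-o(1))\alpha_m$, the spins $u,v$ are stable and $W_B\ge1-o(1)$. Then $\varepsilon_{uv}\varepsilon_{uk}\varepsilon_{vk}=-1$ for all but $o(m)$ spins $k\in B$.*

*If the hypothesis holds uniformly for all pairs $u,v$, with thresholds that may depend on the pair, then some switching makes all off-diagonal elements negative.*

*Proof.* Let $\nu$ be the uniform measure on $\Omega$. By Lemma 1, $\Omega$ has probability at most $(1+o(1))\alpha_m$ given any values of $u$, $v$ and up to three other spins. So all these conditional probabilities equal $(1+o(1))\alpha_m$, and these spins are uniform under $\nu$ up to $o(1)$.

Lemma 1 also gives $\mathbb E[W_B^2;\Omega^c]=o(\alpha_m)$. Hence $\mathbb P(\Omega^c,\,W_B>\tau)=o(\alpha_m)$ for some $\tau=o(1)$.

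*Good spins.* Draw $\mathbf s$ from $\nu$, and $l$ uniformly from $B$. Spin $l$ is unstable at one of $\mathbf s,\mathbf s^l$, and at every point of $\Omega$ only $o(m)$ spins are unstable. Therefore $\mathbf s^l\in\Omega$ with probability $o(1)$. It follows that $W_B(\mathbf s^l)\le\tau$ with probability $1-o(1)$, and then $l$ is critical for at least $(1/2-o(1))m$ spins.

The event that $l$ is critical for $k$ is contained in $\{\varepsilon_{kl}s_ks_l=1\}$, whose $\nu$-probability is at most $1/2+o(1)$. Thus all but $o(m)$ spins $k\in B$ are *good*, in the following sense: for all but $o(m)$ spins $l$, we have $\varepsilon_{kl}\ne0$ and the two events differ by $\nu$-probability $o(1)$.

*Exit points.* Let $K$ consist of one or two good spins. Let $P\subset B\setminus K$ have size at least $(1/2-o(1))m$. Suppose that, after switching in $P$, we can fix the spins of $K$ so that $\varepsilon_{kl}s_k=-1$ for all $k\in K$ and $l\in P$. Fix any values of $s_u,s_v$. Choose the remaining spins outside $P$, and a chain on $P$, uniformly at random.

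An *exit point* is a point of the chain which lies in $\Omega$ and whose next step is critical for all $k\in K$. There is at most one, since $f_k$ is monotone along the chain.

The expected number of upward edges of the cube on $P$ that start in $\Omega$ and are critical in this way is $(1-o(1))\alpha_m|P|2^{|P|-1}$. Each edge lies on the chain with probability at least $1/(|P|\beta_{|P|-1})$. So an exit point exists with probability at least

$$(1-o(1))\,\alpha_m/\alpha_{|P|-1}\ge 1/\sqrt2-o(1)>1/2 .$$

Consequently, for any two values of $(s_u,s_v)$, there is one choice of the chain and the remaining spins that has exit points $x,x'$ for both. We use this twice.

*First use.* Let $K=\{k,j\}$ be two good spins, and let $P$ be the larger of the two sets on which $\varepsilon_{kl}\varepsilon_{jl}$ is a nonzero constant. Let $x$ correspond to $s_u=+1$ and $x'$ to $s_u=-1$, with the same $s_v$. Since $u$ is stable in both cases, $x\ne x'$.

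If $x$ comes first, then at $x'$ the spins $k,j$ are stable for $s_u=-1$ and unstable for $s_u=+1$. Hence $\varepsilon_{ku}=-s_k$ and $\varepsilon_{ju}=-s_j$. If $x'$ comes first, both signs are reversed. Either way, $\varepsilon_{ku}\varepsilon_{ju}=s_ks_j$.

The same holds for $v$. So $\varepsilon_{ku}\varepsilon_{kv}$ is the same nonzero number for all good $k$. Switch $v$, if necessary, to make it $+1$.

*Second use.* Let $K=\{k\}$. Let $P$ be the larger of the two sets of good $l$ on which $\varepsilon_{kl}\varepsilon_{ul}$ is a nonzero constant. Switch in $P$ so that $\varepsilon_{ul}=\varepsilon_{vl}=-1$ there. Take $x$ for $(s_u,s_v)=(+1,-1)$ and $x'$ for $(-1,+1)$.

Suppose that $x'$ is not later than $x$. Then at $x'$ we have $f_u=+1$ for $s_v=-1$, and $f_u=-1$ for $s_v=+1$. Hence $\varepsilon_{uv}=-1$. In the other case, argue with $f_v$. This proves the first assertion.

For the second, take three spins and one $k$ that serves all three pairs. Multiplying the three identities shows that every triangle has sign product $-1$. Switch so that one row is negative. Then all rows are negative. ∎

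### 3). A smallest counterexample

We now prove Theorem 2. All asymptotics are for $D\to\infty$, uniformly in the network. Put

$$\ell=\ln D,\quad \eta=\ell^{-0.45},\quad\kappa=1-\eta,\quad \Lambda=\ln(1/\alpha_D)+3/D\sim\ell/2,\quad\delta=\Lambda/D .$$

Two spins are *linked* if they are equal or joined. Let $N[i]$ be the set of spins linked to $i$, and let $N[R]=\bigcup_{i\in R}N[i]$. Put $z_i=|N[i]|/D$. For a graph $G$ define

$$\Phi(G)=\delta\sum_i\big(1+\kappa(1-z_i)\big).$$

We prove the stronger bound $M\le2^ne^{-\Phi(G)}$ for networks with degrees at most $d$ and no full component. This class is closed under fixing spins. Take a counterexample with the fewest spins, and let $V$ be its set of spins.

The *cost* of $S\subset V$ is $c(S)=\Phi(G)-\Phi(G-S)$. Counting ordered linked pairs gives

$$c(S)=\delta(1+\kappa)|S|-\frac{\kappa\delta}D\,\#\{\text{ordered linked pairs meeting }S\}. \tag{A1}$$

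If $y\notin S$ has $q$ neighbors outside $S$, then

$$c(S\cup\{y\})-c(S)=\delta\big(1+\kappa-\kappa(2q+1)/D\big)\in[0,2\delta]. \tag{A2}$$

Let $z=|S|/D$, $g_y=|S\setminus N[y]|/D$ and $e_y=|N[y]\setminus S|/D$. With bars denoting averages over $y\in S$, formula (A1) becomes

$$c(S)/\Lambda=1-\eta(1-z)-\kappa(1-z)^2+\kappa z(\bar g-2\bar e). \tag{A3}$$

Let $X$ be a uniformly random max-configuration, with law $\mu$. By minimality, any values on $S$ have at most $2^{n-|S|}e^{-\Phi(G-S)}$ extensions to max-configurations. So every $\psi\ge0$ that depends only on the spins in $S$ satisfies

$$\mathbb E_\mu\psi\le e^{c(S)}\,\mathbb E\psi. \tag{A4}$$

In particular, the entropy deficit $\Delta(S)=|S|\ln2-H(X_S)$ lies between $0$ and $c(S)$. Since entropy is submodular,

$$\Delta(S\cup T)+\Delta(S\cap T)\ge\Delta(S)+\Delta(T).$$

### 4). Fragile spins

Erase each spin independently with probability $p=\ell^{200}/D$. Let $\varphi_v(\mathbf s)$ be the probability that $f_v$ is not constant over all ways to fill in the erased spins.

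It suffices to compare the two extreme fillings $s_j=\pm\varepsilon_{vj}$. For uniform $\mathbf s$, these give product measures with opposite biases $\pm p$ on the neighbors of $v$. By Pinsker's inequality, their total variation distance is $O(p\sqrt D)$. Hence $\mathbb E\varphi_v=O(\ell^{200}\alpha_D)$.

Call $v$ *fragile* if $\mathbb E_\mu\varphi_v\ge1-\ell^{-50}$. By (A4), a fragile spin satisfies

$$c(N[v])\ge\Lambda-O(\ln\ell)=\Lambda(1-o(\eta^2)). \tag{A5}$$

Let $v$ be fragile and $S\supset N[v]$. Let $R$ consist of $r\ge5$ independent uniform samples from a set $K$ of $k$ spins, and let $\bar c$ be the mean of $c(S\cup N[R])$. Apply (A4) to $\varphi_v\mathbf 1\{\text{all spins of }R\text{ are stable}\}$, and average over $R$ using Jensen's inequality:

$$(1-\ell^{-50})e^{-\bar c}\le\mathbb E\Big[\varphi_v\Big(\frac{1+W_K}2\Big)^r\Big].$$

On $[-1,1]$ we have $((1+w)/2)^r\le w^2+(3/4)^r$. So Lemma 1 gives

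$$(1-\ell^{-50})e^{-\bar c}\le\alpha_{k-1}+1/k+O(\ell^{200}\alpha_D)(3/4)^r. \tag{A6}$$

If $K\cap N[v]=\emptyset$, we can first condition on the spins outside $K$. This gives

$$e^{-\bar c}=O(\ell^{200}\alpha_D)\big(k^{-1/2}+(3/4)^r\big). \tag{A7}$$

### 5). Clusters

A *cluster* is a set $C$ with three properties:

- $|C|\ge(1-\ell^{-10})D$;
- after a switching, $a_{ij}<0$ for all distinct $i,j\in C$;
- no outside spin has more than $(1-\ell^{-2})D$ neighbors in $C$.

Two clusters with a common spin $i$ both lie in $N[i]$, so they coincide by the third property. As there is no full component, $t_C=D-|C|\ge1$. Each member of $C$ has at most $t_C$ outside neighbors. If $e(C)$ edges leave $C$, then (A3) gives

$$c(C)\le\Lambda-\eta\delta t_C-2\kappa\delta\,e(C)/D. \tag{A8}$$

Let $U$ be the set of spins outside all clusters, and $Z$ the set of non-fragile spins in $U$.

**Lemma 3.** $|U|\le\ell^{51}|Z|$.

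*Proof.* **(a) Regular spins.** Let $\omega_v$ be the average of $1-z_i$ over $N[v]$, and let $\theta_vD^2$ edges leave $N[v]$. For fragile $v$, (A5) gives

$$z_v(1+\omega_v)-\kappa\theta_v\ge1-o(\eta^2).$$

Put $w_i=\max(1-z_i-\eta,0)$ and $T_v=D^{-1}\sum_{i\in N[v]}(w_i-w_v)$. Then $\sum_vT_v=0$ and $T_v\ge-1$. If $w_v=0$, then $T_v\ge0$. If $w_v>0$ and $v\notin Z$, then $v$ lies in $U$ and is fragile, so

$$T_v\ge z_v\big(\omega_v-(1-z_v)\big)\ge(1-z_v)^2-o(\eta^2)\ge\eta^2/2 .$$

Therefore the set $Z'=Z\cup\{v\in U:T_v\ge\eta^2/2\}$ has at most $(1+2/\eta^2)|Z|\le\ell|Z|$ members.

Call the spins outside $Z'$ *regular*. A regular $v\in U$ has $1-z_v\le\eta$ and $\omega_v\le2\eta$, and hence $\theta_v=O(\eta)$. So $N[v]$ contains $(1-O(\eta))D^2$ ordered linked pairs, and $O(\eta)D^2$ edges leave it. The same is true for members of clusters.

**(b) Classes.** Let $y,y'$ be regular, with $|N[y]\cap N[y']|=qD$. A pair with one spin in this intersection and the other in $N[y]\setminus N[y']$ is either a non-linked pair in $N[y]$ or an edge leaving $N[y']$. Hence $q(z_y-q)=O(\eta)$, so $q=O(\eta)$ or $q=1-O(\eta)$. The second alternative is an equivalence relation on regular spins.

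No class meets both $U$ and a cluster $C$. Otherwise some fragile $y\notin C$ has $|N[y]\setminus C|=O(\eta)D$. Use (A7) with $S=C\cup N[y]$, $K=C\setminus N[y]$ and $r=\lceil\ell^2\rceil$. Since $|K|\ge D/(2\ell^2)$, it gives $\bar c\ge(2-o(1))\Lambda$. But (A2) and (A8) give $\bar c\le(1+o(1))\Lambda$.

Suppose now that the lemma fails, so that $|U|>\ell^{50}|Z'|$. Put $\rho_y=|N[y]\cap Z'|/D$. Since $\sum_y\rho_y\le|Z'|$, some class $\Gamma\subset U$ has $\bar\rho\le2\ell^{-50}$. All its members are fragile. In the rest of this proof, $z$, $g_y$, $e_y$ and the bars refer to $\Gamma$.

Take $y_0\in\Gamma$ with $\rho_{y_0}\le\bar\rho$. All but $O(\eta)D$ spins of $N[y_0]$ are regular and linked to at least $D/2$ spins of $N[y_0]$, so they belong to $\Gamma$. Each member of $\Gamma\setminus N[y_0]$ sends at least $D/2$ edges into $N[y_0]$, so there are $O(\eta)D$ such members.

Consequently $|1-z|$, $g_y$ and $e_y$ are all $O(\eta)$, and a regular spin outside $\Gamma$ has $O(\eta)D$ neighbors in $\Gamma$. By (A2), adding a regular spin to a set $S\supset\Gamma$ costs $O(\eta+|S\setminus\Gamma|/D)\delta$. Thus, for $y\in\Gamma$ and a sample $R$ of size $r$ from $K\subset\Gamma$, the mean cost of $\Gamma\cup N[y]\cup N[R]$ satisfies

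$$\bar c\le c(\Gamma)+O(\Lambda)(\eta e_y+\rho_y)+O(r\Lambda)\operatorname*{avg}_{i\in K}(r\eta e_i+\rho_i). \tag{A9}$$

**(c) The class is almost a clique.** Removing the spins of $\Gamma\setminus N[y]$ from $\Gamma\cup N[y]$ saves $(2-O(\eta))\delta$ for each spin. Hence

$$c(N[y])\le c(\Gamma)+\Lambda\big(2\rho_y-2g_y+O(\eta^2)\big).$$

With (A3) and (A5), this gives $2g_y\le\bar g-2\bar e+2\rho_y+O(\eta^2)$. Averaging over $y$, and then substituting back, we obtain

$$\bar g+2\bar e=O(\eta^2),\qquad g_y\le\rho_y+O(\eta^2),\qquad c(\Gamma)\le\Lambda+O(\ell^{0.1}).$$

Take $r=\lceil\ell^{0.15}\rceil$. Suppose that $\rho_y\le\ell^{-25}\le g_y$, and let $K=\Gamma\setminus N[y]$. Then (A7) gives $\bar c\ge\Lambda+r\ln(4/3)-O(\ln\ell)$. By (A9), the average of $r\eta e_i+\rho_i$ over $K$ is at least a constant times $1/\Lambda$.

Multiply this inequality by $g_y$ and sum over such $y$. The remaining $y$ contribute $O(\ell^{-25})$ to $\bar g$. Since $\Lambda r\eta^3=O(\ell^{-0.2})$, we get

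$$\bar g\le O(\ell^{-25})+O(\Lambda)\operatorname*{avg}_{i\in\Gamma}g_i(r\eta e_i+\rho_i)\le o(1)\,\bar e+O(\ell^{-25}).$$

Next take $K=\Gamma$, and choose $y$ with $\eta e_y+\rho_y$ at most its average. Since $r^2\eta=o(1)$, (A6) and (A9) give

$$\Lambda-O(|1-z|)-O(\ell^{-50})\le\bar c\le c(\Gamma)+o(\Lambda)\,\bar e+O(\ell^{-48}).$$

Substituting (A3) and the bound on $\bar g$ yields

$$\eta(1-z)+\bar e\le o(\eta)|1-z|+O(\ell^{-25}).$$

The degree bound implies $z-1\le\bar g$. It follows that $|1-z|$, $\bar e$ and $\bar g$ are all $O(\ell^{-24})$.

**(d) A new cluster.** Let $C=\{y:|N[y]\cap\Gamma|\ge(1-2\ell^{-2})D\}$. By Markov's inequality, $C$ and $\Gamma$ differ in $O(\ell^{-22})D$ spins. So $C$ has the first and third properties of a cluster, and $c(C)\le\Lambda+o(1)$. Each member of $C$ has at most $3\ell^{-2}D$ outside neighbors, and the average number is $O(\ell^{-22})D$.

Take any $u\ne v$ in $C$, and sample $r=\lceil\ell^2\rceil$ spins $R$ from $B=C\setminus\{u,v\}$. By (A2), the mean cost of $C\cup N[u]\cup N[v]\cup N[R]$ is at most $\Lambda+o(1)$. So (A4) and Jensen's inequality give

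$$\mathbb E\Big[\mathbf 1\{u,v\text{ stable}\}\Big(\frac{1+W_B}2\Big)^r\Big]\ge(1-o(1))\alpha_D .$$

Configurations with $W_B<1-\ell^{-1/2}$ contribute $o(\alpha_D)$. Hence, for some values of the spins outside $C$, the network on $C$ satisfies the hypothesis of Lemma 2 for $u,v$.

This holds for every pair, so $C$ also has the second property. Thus $C$ is a cluster that meets $U$, a contradiction. ∎

### 6). Chains in a cluster

Fix a cluster $C$, and put $m=|C|$, $t=t_C$ and $\zeta=\ell^2t/D\le\ell^{-8}$. Switch so that the connections in $C$ are negative, and identify a configuration on $C$ with its set of positive spins. For fixed outside spins, monotonicity gives:

$$\text{if }x\subset x'\text{ and }i\in x'\setminus x,\text{ then }i\text{ is not stable at both }x\text{ and }x'. \tag{A10}$$

An ordering $\pi=(i_1,\dots,i_m)$ of $C$ defines a chain $x^j=\{i_1,\dots,i_j\}$. Under $\mu$, we choose $\pi$ uniformly among the orderings whose chain passes through $X_C$, and we put $J=|X_C|$.

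Suppose that $\psi_{\pi,j}\ge0$ depends only on the spins in $N[Q_{\pi,j}]\setminus C$, where $Q_{\pi,j}\subset C$. A uniform chain passes through any given point with probability at least $1/\beta_m$. So (A4), applied to $\mathbf 1\{X_C=x^j\}\psi_{\pi,j}$, gives

$$\mathbb E_\mu\big[\psi_{\pi,J}\,e^{-c(C\cup N[Q_{\pi,J}])}\big]\le\alpha_m\operatorname*{avg}_\pi\sum_j\mathbb E\psi_{\pi,j}. \tag{A11}$$

**Binary search.** Take a balanced binary search tree with leaves $0,\dots,m$ and inner nodes $1,\dots,m$. Any two leaves $j<j'$ have a common ancestor $k$ with $j<k\le j'$. Let $R_j$ consist of the spins $i_k$ with $k$ within distance one of an ancestor of $j$. Then $|R_j|=O(\ell)$, and $R_j$ contains $i_j$ and $i_{j+1}$. Nonexistent indices are omitted throughout.

For $0<j<m$, let $\tilde x^j=x^{j-1}\cup\{i_{j+1}\}$. Let $\chi_j$ and $\tilde\chi_j$ indicate that all spins of $R_j$ are stable at $x^j$ and at $\tilde x^j$, respectively. Set $\tilde\chi_0=\tilde\chi_m=1$.

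Fix a parity, and consider all the points $x^j$ together with the $\tilde x^j$ for $j$ of that parity. Two such points at levels $j<j'$ lie on a chain obtained from $\pi$ by disjoint swaps of adjacent steps. At a common ancestor $k$ as above, the $k$-th step of this chain belongs to $R_j\cap R_{j'}$. By (A10), the two points cannot both pass their tests. So at most one level passes.

Swapping $i_j$ and $i_{j+1}$ preserves $R_j$ and exchanges $\chi_j$ with $\tilde\chi_j$. Hence $\max(\chi_j,\tilde\chi_j)$ has the same average over $\pi$ as $\chi_j(2-\tilde\chi_j)$. Averaging over both parities gives

$$\operatorname*{avg}_\pi\sum_j\chi_j\Big(1+\frac{1-\tilde\chi_j}2\Big)\le1 .$$

Under $\mu$ we always have $\chi_J=1$. Also $c(C\cup N[R_J])\le\Lambda+O(\ell\delta t)$ and $\alpha_me^\Lambda=e^{O(t/D)}$. So (A11) shows that $\tilde\chi_J=0$ with probability $O(\zeta)$.

If $\tilde\chi_J=1$ and $0<J<m$, then $i_J$ and $i_{J+1}$ are critical for each other at $X$. Given $X$, they are a uniform positive spin and a uniform negative spin of $C$. By (A4), $J$ lies outside $[m/4,3m/4]$ with probability exponentially small in $m$.

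For $v\in C$, let $\sigma_v$ be the fraction of the spins of $C$ with sign $-s_v$ that are critical for $v$. Put $\sigma_v=0$ if no spin has that sign. We have shown that

$$\operatorname*{avg}_{v\in C}\mathbb E_\mu(1-\sigma_v)=O(\zeta). \tag{A12}$$

**Anchors.** Call $x^j$ the *anchor* of $v$ if either $v\in x^j$ and $i_{j+1}$ is critical for $v$, or $v\notin x^j$ and $i_j$ is critical for $v$. Since $f_v$ changes at most once along a chain, each chain has at most one anchor of $v$. A point is the anchor on a random chain through it with probability $\sigma_v$. Hence $\mathbb E\sigma_v\le\alpha_m$.

**Entropy of a cluster.** The function $\sigma_v$ depends only on $N[v]$. By the data-processing inequality for relative entropy,

$$\Delta(N[v])\ge(\mathbb E_\mu\sigma_v)\ln(1/\alpha_m)-H_2(\mathbb E_\mu\sigma_v),$$

where $H_2$ is the binary entropy. Use (A12), the concavity of $H_2$ and $\zeta\ge1/D$. The average of $\Delta(N[v])$ over $v\in C$ is then at least $\Lambda-O(\ell\zeta)$.

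Choose $v_1,\dots,v_k$ independently and uniformly in $C$, with $k=\lceil\ell^4\rceil$. Let $I_j=N[v_1]\cap\dots\cap N[v_j]$. The set $I_{j-1}\cup N[v_j]$ has cost at most $\Lambda+4\delta t$, so

$$\Delta(I_j)\ge\Delta(I_{j-1})+\Delta(N[v_j])-\Lambda-4\delta t .$$

Thus the mean of $\Delta(I_k)$ is at least $\Lambda-O(\ell^5\zeta)$. Always $\Delta(I_k)\le2\Lambda$. By the third property of a cluster, $I_k=C$ except with probability at most $De^{-\ell^2/2}$. Therefore

$$\Delta(C)\ge\Lambda-O(\ell^7t_C/D). \tag{A13}$$

### 7). Few spins lie outside clusters

Erase each spin of $Z$ independently with probability $p$. Given that $v\in Z$ is erased, the remaining spins of $X$ determine $X_v=f_v(X)$ with probability at least $\ell^{-50}$. No spin of a cluster is erased. So the chain rule and the subadditivity of entropy give

$$\Delta(V)\ge\sum_C\Delta(C)+p\,\ell^{-50}|Z|\ln2 .$$

On the other hand, $\Delta(V)\le\Phi(G)$. Each cluster contributes at most $\Lambda$ to $\Phi(G)$, and each spin of $U$ contributes at most $2\delta$. With (A13), this gives

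$$\ell^{150}|Z|\ln2\le O(\ell^7)\sum_Ct_C+2\Lambda|U| .$$

By Lemma 3, $|U|\le\ell^{-90}\sum_Ct_C$. In particular, clusters exist, and some cluster $C$ is joined to $U$ by at most $\ell^{-90}t_CD$ edges. Fix this cluster.

### 8). The contradiction

Use the notation of item 6, and choose $v$ uniformly in $C$. Let $j^*$ be the level of the anchor of $v$, if there is one. To the point $x^j$ assign the test set

$$Q_j=\begin{cases}\{v,i_j,i_{j+1}\}&\text{if }j=j^*,\\ \{v,i_{j^*},i_{j^*+1}\}\cup R_j&\text{otherwise.}\end{cases}$$

If there is no anchor, use $\{v\}\cup R_j$.

For $j<j'$, the sets $Q_j$ and $Q_{j'}$ share a spin of $x^{j'}\setminus x^j$. By (A10), for fixed $\pi$, $v$ and outside spins, at most one point $x^j$ has all spins of $Q_j$ stable.

The value of $j^*$ depends only on $\pi$, $v$ and the spins in $N[v]\setminus C$. Apply (A11) separately for each value of $j^*$, including the case of no anchor, and add the results. Since $X$ passes every test,

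$$\mathbb E_\mu e^{-c(C\cup N[Q_J])}\le\alpha_m .$$

By Jensen's inequality,

$$\mathbb E_\mu\, c(C\cup N[Q_J])\ge\ln(1/\alpha_m)=\Lambda-O(t/D). \tag{A14}$$

We now bound this mean from above. By (A12), $Q_J=\{v,i_J,i_{J+1}\}$ except with probability $O(\ell^{-8})$. So the additional tests contribute $O(\ell^{-7})\delta t$.

A given spin of $C$ is among $v,i_J,i_{J+1}$ with probability $O(1/D)$. These three spins have at most $3t$ neighbors outside $C$. Such a neighbor in another cluster has $(1-O(\ell^{-10}))D$ neighbors outside $C\cup N[\{v,i_J,i_{J+1}\}]$, so by (A2) it costs $O(\eta)\delta$. A neighbor in $U$ costs at most $2\delta$. By the choice of $C$, and then by (A8),

$$\mathbb E_\mu\, c(C\cup N[Q_J])\le c(C)+O(\eta)\,\delta\,e(C)/D+O(\ell^{-7})\delta t\le\Lambda-(1-o(1))\,\eta\Lambda\,t/D .$$

Since $t\ge1$ and $\eta\Lambda\to\infty$, this contradicts (A14). Theorem 2 is proved. ∎
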